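# A REMARK ON EMPIRICAL ESTIMATES IN THE MARKOWITZ MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaňková proved that, for independent samples of returns whose marginal densities have exponential tails, the error of the empirical Markowitz optimal value is $o(N^{-\beta})$ in probability for every $\beta<1/2$. She obtained a corresponding rate for the optimal portfolio when the risk weight is positive and the covariance matrix is positive definite. We give a short, self-contained proof of both assertions from the parallelogram law, the variance of a sample mean and Markov's inequality. It needs only finite fourth moments and gives explicit bounds for every sample size. The simplex of portfolios may be replaced by any compact set for the optimal value, and by any compact convex set for the optimal portfolio.

**Keywords:** Markowitz model, empirical estimates, convergence rate, quadratic programming, fourth moments.

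## 1. INTRODUCTION

Let $\xi=(\xi_1,\ldots,\xi_n)^\top$ be a random vector of asset returns on a probability space $(\Omega,\mathcal S,P)$, with distribution function $F$, mean $\mu$ and covariance matrix $C$. Fix a risk weight $K\ge0$ and a nonempty compact set $X\subset R^n$. The mean–variance problem, which goes back to Markowitz [11], reads:

Find

$$\varphi^M(F)=\max\{u(x)\mid x\in X\},\qquad u(x)=\mu^\top x-Kx^\top Cx. \tag{1}$$

Kaňková [9] poses this problem on the simplex

$$X=\Big\{x\in R^n:\ \sum_{k=1}^n x_k\le1,\quad x_k\ge0,\ k=1,\ldots,n\Big\}. \tag{2}$$

Let $\xi^1,\ldots,\xi^N$ be independent copies of $\xi$. Their empirical distribution function $F^N$ has mean and covariance matrix

$$\mu^N=\frac1N\sum_{i=1}^N\xi^i,\qquad C^N=\frac1N\sum_{i=1}^N(\xi^i-\mu^N)(\xi^i-\mu^N)^\top .$$

An investor who knows only the sample solves instead:

Find

$$\varphi^M(F^N)=\max\{u_N(x)\mid x\in X\},\qquad u_N(x)=(\mu^N)^\top x-Kx^\top C^Nx. \tag{3}$$

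We write $x(F)$ for a solution of (1) and $x(F^N)$ for any measurably chosen solution of (3). The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the Frobenius norm of a matrix. Thus $\|Av\|\le\|A\|\,\|v\|$ and $\|vv^\top\|=\|v\|^2$.

The main theorem of [9] assumes that each $\xi_k$ has a density $f_k$ such that, for some positive constants $C_1^k,C_2^k,T$,

$$f_k(z)\le C_1^k\exp\{-C_2^k|z|\}\quad\text{for }|z|>T. \tag{4}$$

It asserts that, for $t>0$ and $\beta\in(0,\frac12)$,

$$P\{N^\beta|\varphi^M(F)-\varphi^M(F^N)|>t\}\longrightarrow0\quad(N\to\infty), \tag{5}$$

and that, if $K>0$ and $C$ is positive definite,

$$P\{N^\beta\|x(F^N)-x(F)\|^2>t\}\longrightarrow0\quad(N\to\infty). \tag{6}$$

Two misprints have been corrected here. The condition $K>0$ is printed in [9] as $M>0$. The absolute value in the exponent of (4) appears in Lemma 2 of [9] but is dropped in the theorem, which is false without it (see Remark 1). Also, [9] at one point uses the superscript 2 merely to label the Euclidean norm. We therefore prove (6) both with and without the square.

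## 2. PROBLEM ANALYSIS

The variance is not linear in $F$, so results on objectives that are plain expectations do not apply directly to (1). The proof in [9] splits the covariance error over several events, bounds the tails of the products $\xi_k\xi_j$ and integrates those bounds. For the remaining steps it refers to the stability technique of the report [8]. For the stability approach under heavier tails, see [10].

General limit theorems also give (5), and they need only fourth moments. Dentcheva, Penev and Ruszczyński [3, Theorem 3.1] use a uniform central limit theorem and the functional delta method. Hu [7, Proposition 2], for convex $X$ and positive definite $C$, writes the variance as a minimum of expectations and applies the limit theory of sample average approximation. This gives asymptotic normality of the value and consistency of the solution.

The shortest route to both (5) and (6) that we can assemble from the literature has three parts:

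1. the central limit theorem for $(\mu^N,C^N)$;
2. for the value, the bound on $u_N-u$ by the errors of its coefficients (Fan, Zhang and Yu [4, inequality (2.3)]);
3. for the solution, a perturbation theorem for quadratic programs (Daniel [2]; for portfolios see Guigues [6] and Niu and Wang [12, Theorem 12]), usually derived from first-order optimality conditions.

This route is the closest to ours. We replace part 1 by a direct variance computation, and we obtain parts 2 and 3 from a single Lipschitz estimate. The optimality conditions are replaced by comparing $x(F)$ with one feasible point, the midpoint of $x(F)$ and $x(F^N)$. The proof then uses no limit theorem, no derivative and no preliminary consistency argument. Boundary solutions and singular matrices $C^N$ need no separate treatment.

The ingredients are classical, and our contribution is only the reduction of the proof to them. In particular, (7) below is the estimate of [4] in another norm. Comparing the quadratic growth of an objective with the Lipschitz constant of its perturbation is an idea found in Shapiro [13] and in [1, Proposition 4.32]. None of these results is assumed in the proof.

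## 3. SOME AUXILIARY ASSERTIONS

Put $r=\max_{x\in X}\|x\|$, so that $r=1$ for the simplex (2). Both errors are controlled by the random variable

$$\Delta_N=\|\mu^N-\mu\|+2Kr\,\|C^N-C\|.$$

**Lemma 1.** For every realization of the sample,

$$|\varphi^M(F)-\varphi^M(F^N)|\le r\Delta_N. \tag{7}$$

If $X$ is convex, $K>0$ and the smallest eigenvalue $\lambda$ of $C$ is positive, then

$$\|x(F^N)-x(F)\|\le\frac{2\Delta_N}{K\lambda}. \tag{8}$$

**Proof.** Let $d=u_N-u$. Since $C^N-C$ is symmetric, for $\|x\|,\|y\|\le r$ we have

$$|d(y)-d(x)|=\big|(y-x)^\top[\mu^N-\mu-K(C^N-C)(x+y)]\big|\le\Delta_N\|y-x\|.$$

The choice $x=0$ gives $|u_N-u|\le r\Delta_N$ on $X$, and (7) follows.

For (8), take $x=x(F)$ and $y=x(F^N)$. Their midpoint lies in $X$, so $u(\frac{x+y}2)\le u(x)$. Also $u_N(x)\le u_N(y)$. The parallelogram law, followed by these two inequalities, gives

$$\frac K2(y-x)^\top C(y-x)=2u\Big(\frac{x+y}2\Big)-u(x)-u(y)\le u(x)-u(y)\le d(y)-d(x).$$

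The left side is at least $\frac{K\lambda}2\|y-x\|^2$, and the right side is at most $\Delta_N\|y-x\|$. $\square$

**Lemma 2.** Suppose that $\tau=(\mathsf E\|\xi-\mu\|^4)^{1/4}$ is finite, and put $\gamma=\tau+4Kr\tau^2$. Then $\mathsf E\Delta_N\le\gamma/\sqrt N$.

**Proof.** Put

$$\eta^i=\xi^i-\mu,\qquad m=\frac1N\sum_{i=1}^N\eta^i,\qquad S=\frac1N\sum_{i=1}^N\big(\eta^i(\eta^i)^\top-C\big).$$

Then $\mu^N-\mu=m$ and $C^N-C=S-mm^\top$. Both $m$ and $S$ are averages of independent centred terms, so the cross terms in their squared norms have mean zero. Hence

$$\mathsf E\|m\|^2=\frac{\mathsf E\|\eta^1\|^2}{N}\le\frac{\tau^2}N,\qquad \mathsf E\|S\|^2=\frac{\tau^4-\|C\|^2}{N}\le\frac{\tau^4}N.$$

By the Cauchy–Schwarz inequality,

$$\mathsf E\Delta_N\le\mathsf E\|m\|+2Kr\big(\mathsf E\|S\|+\mathsf E\|m\|^2\big)\le\frac\tau{\sqrt N}+2Kr\Big(\frac{\tau^2}{\sqrt N}+\frac{\tau^2}N\Big)\le\frac\gamma{\sqrt N}.\qquad\square$$

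## 4. CONVERGENCE RATE

**Theorem.** Suppose that $X$ is nonempty and compact, $K\ge0$, $\mathsf E\|\xi\|^4<\infty$, and $\xi^1,\ldots,\xi^N$ are independent copies of $\xi$. Let $r$, $\lambda$, $\gamma$ be as in Section 3. Then, for all $N\ge1$, $t>0$ and $\beta\in(0,\frac12)$,

$$P\{N^\beta|\varphi^M(F)-\varphi^M(F^N)|>t\}\le\frac{r\gamma}{t}\,N^{\beta-1/2}.$$

If in addition $X$ is convex, $K>0$ and $C$ is positive definite, then for $q=1,2$

$$P\{N^\beta\|x(F^N)-x(F)\|^q>t\}\le\frac{2\gamma(2r)^{q-1}}{K\lambda t}\,N^{\beta-1/2}.$$

In particular, the theorem of [9] holds: on the simplex (2), assumption (4) implies (5), and it implies (6) when $K>0$ and $C$ is positive definite.

**Proof.** Markov's inequality and Lemma 2 give $P\{N^\beta\Delta_N>a\}\le\gamma N^{\beta-1/2}/a$ for $a>0$. Both bounds now follow from Lemma 1, where for $q=2$ we also use $\|x(F^N)-x(F)\|\le2r$. Finally, the simplex is compact and convex, and (4) gives

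$$\mathsf E\xi_k^4\le T^4+2C_1^k\int_0^\infty z^4e^{-C_2^kz}\,dz<\infty,\qquad k=1,\ldots,n.\qquad\square$$

The following two remarks are not needed for the proof. They show that the broader readings allowed by the printed wording of [9] are false.

**Remark 1.** The exponent in (4) must contain $|z|$ rather than $z$. Take $n=K=1$, $X=[0,1]$ and $\xi=4-W$, where $P\{W>w\}=w^{-3}$ for $w\ge1$. The density of $\xi$ is at most $e^{-z}$ for $|z|>3$.

Here $\mu=\frac52>\frac32=2C$. So, with probability tending to one, both (1) and (3) are solved by $x=1$. Writing $W_i=4-\xi^i$, we get

$$\varphi^M(F)-\varphi^M(F^N)=\frac1N\sum_{i=1}^N(W_i^2-3)+O_P(N^{-1/2}).$$

Since $\mathsf EW^2=3$ and $P\{W^2>w\}=w^{-3/2}$ for $w\ge1$, the sums $N^{-2/3}\sum_{i=1}^N(W_i^2-3)$ converge in law to a nondegenerate stable distribution [5, Section XVII.5]. Thus (5) fails for $\beta\ge\frac13$.

**Remark 2.** The theorem in [9] mentions a compact set $X$, although the Markowitz problem is defined there only on (2). Compactness suffices for (5). It does not suffice for (6), even if $x(F)$ is unique.

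Take $n=2$, $K=1$, a standard normal vector $\xi$, and $X=\{(s,1-s^2/2):|s|\le1\}$. On this curve $u=-1-s^4/4$, which is maximal only at $s=0$. The difference $u_N-u$ is a polynomial $p_N(s)$ of degree at most four whose coefficients are $O_P(N^{-1/2})$. Hence the empirical maximizer $s_N$ tends to zero in probability, and with probability tending to one

$$s_N^3=p_N'(s_N)=\mu_1^N-2C^N_{12}+o_P(N^{-1/2}).$$

By the central limit theorem, $\sqrt N s_N^3$ converges in law to a centred normal variable with variance 5. As $\|x(F^N)-x(F)\|^2\ge s_N^2$, relation (6) fails for $\beta\ge\frac13$.
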